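\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Rapid Stabilization of Unidirectional First-Order PDE-ODE Systems with Arbitrary Input Delays under Distributed or Segmented Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-zone transport system that is coupled to an ODE and driven by a delayed boundary input and a delayed in-domain input. Zhong and Qi stabilized it exponentially in $L^\infty$ when the in-domain input acts independently at every point and its delay is shorter than the transit time of each zone. We remove both restrictions. For all delays, a static predictor feedback of the full state achieves any decay rate. With distributed actuation, its overshoot is optimal among all controls up to a polynomial factor in the rate, and up to a constant factor on a range of delays that contains the earlier one. Every rate remains attainable with a single scalar heater on any upstream interval whose length avoids a finite set. Both designs tolerate small delay errors that vary measurably in time and space. We also determine the minimal settling time for distributed actuation and, when the couplings are regular and nondegenerate, for stabilizing heater configurations that tile the upstream zone.
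\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a screw extruder or a tubular reactor, material passes through consecutive zones in one direction. It is fed at the inlet and heated through the wall, and both actuators respond with a lag. Linearized models of such processes consist of first-order hyperbolic partial differential equations (PDEs) coupled to an ordinary differential equation (ODE).

Zhong and Qi \cite{ZQ} proposed a two-zone model with speeds $a,b$, boundary delay $\tau$, and in-domain delay $D$. Their Theorem~1 gives exponential stability in $L^\infty$ under a backstepping controller, provided that $D<\min\{1/a,1/b\}$ and that the heating can be chosen freely at every point. They attribute the bound on $D$ to causality. They do not prove robustness to delay errors, and they name segmented heating as future work.

Predictor feedback goes back to \cite{MO,Art}; see \cite{KS} for its backstepping form and \cite{Feng} for abstract linear systems. For hyperbolic PDEs, an in-domain delay is compensated in the traffic model of \cite{QMK}, while the recent long-delay results \cite{ZQ2,CXL} concern boundary inputs. Stabilization by finitely many inputs through spectral reduction is classical \cite{Tri} and was combined with a predictor in \cite{PT}. Braun, Auriol, and Brivadis \cite{BAB} stabilize general hyperbolic balance laws in $L^2$ by dynamic feedback with finitely many inputs, taking a Fattorini--Hautus condition as a hypothesis. Small-gain proofs of robustness to varying delays are available for ODEs \cite{KK} and for reaction-diffusion equations \cite{LPS}.

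Minimal times are known for controls that are freely distributed on a subdomain, both for hyperbolic balance laws \cite{HO} and for a nonlocal transport equation \cite{Oli}. Those results do not cover delayed inputs that are constant on segments.

In this paper, we return to the model of \cite{ZQ} with different controllers. We borrow the predictor, spectral reduction, the small-gain approach, and the compactness-uniqueness principle \cite{DO,Oli} from earlier work. Our contributions are the following.
\begin{enumerate}
\item No bound on $D$ is needed. The least overshoot compatible with the rate $\nu$ is $\exp(\nu\max\{D,\tau+1/a\}+O(\log\nu))$ as $\nu\to\infty$, and an explicit feedback attains this growth (Theorem~\ref{t1}).
\item The distributed actuator can be replaced by two arbitrary heater segments, one in each zone, or by one upstream segment of nonexceptional length (Theorem~\ref{t2}).
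\item The closed loop is robust to small space- and time-varying delay errors, with no regularity required of the errors or the data (Theorem~\ref{t3}). The distributed law does not smooth its input. We show that its nonsmoothing part acts nilpotently on the error.
\item We compute the minimal settling time for distributed actuation and, under the hypotheses of Theorem~\ref{t4}, for segmented actuation. In the segmented case, downstream heaters do not enter the formula.
\end{enumerate}

Section~\ref{s2} describes the model, and Section~\ref{s3} gives the controllers and the results. Section~\ref{s4} treats well-posedness. Stability is proved in Section~\ref{s5}, and the settling times are computed in Section~\ref{s6}. Examples and conclusions follow.

\textit{Notation:} Functions are bounded and Borel, $\|\cdot\|$ is the supremum norm or its induced norm, and $\|\cdot\|_2$ is the $L^2$ norm. Signals are jointly Borel and bounded on bounded time intervals. Their time integrals are taken pointwise in space, and
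$$\|\varphi\|_{\mu,t}=\sup_{0\le s\le t}\e^{\mu s}\|\varphi(s)\|.$$
Constants $C$ depend only on the plant, the delays, and the actuators. Constants $C_\nu$ may also depend on the rates and gains. We often use, for $k\in L^1(\mathbb R)$,
\begin{equation}\label{conv}
|k*\varphi(x+\eta)-k*\varphi(x)|\le\|\varphi\|\,\|k(\cdot+\eta)-k\|_{L^1}.
\end{equation}
The last factor tends to $0$ with $\eta$, and is $O(|\eta|)$ if $k$ has bounded variation.

\section{Problem Statement}\label{s2}
The system of \cite{ZQ} is
\begin{align*}
u_t={}&-au_z+\theta u(1,t),\\
\alpha_t={}&-a\alpha_z+c_1\alpha+d_1\alpha(1,t)+f(z)u\\
&+g_1(z)u(1,t)+h_1(z)^{\rm T}X+\kappa_1U_2(z,t-D),\\
\beta_t={}&-b\beta_z+c_2\beta+d_2\beta(2,t)\\
&+g_2(z)u(1,t)+h_2(z)^{\rm T}X+\kappa_2U_2(z,t-D),\\
\dot X={}&AX+Bu(1,t),
\end{align*}
with $u(0,t)=U_1(t-\tau)$, $\alpha(0,t)=0$, and $\beta(1,t)=\alpha(1,t)$. The states $u,\alpha$ live on $(0,1]$, $\beta$ lives on $(1,2]$, and $X\in\mathbb R^n$. The constants $a,b,\tau,D$ are positive, $\theta,c_i,d_i$ are real, $f,g_i,h_i$ are continuous on the closed zones, and $(A,B)$ is controllable. As is implicit in \cite{ZQ}, $\kappa_1\kappa_2\ne0$.

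We measure position by travel time. Put
$$\ell_1=1/a,\quad \ell_2=1/b,\quad L=\ell_1+\ell_2,\quad H=\tau+\ell_1,$$
and let $x=z/a$ for $z\le1$ and $x=\ell_1+(z-1)/b$ for $z>1$. The zones become $I_1=(0,\ell_1]$ and $I_2=(\ell_1,L]$. Let $Y=\alpha$ on $I_1$ and $Y=\beta$ on $I_2$. On $I_i$, set $(c,g,h,V)=(c_i,g_i,h_i,\kappa_iU_2)$, and extend $f$ by zero to $I_2$. Regarding all coefficients as functions of $x$, we obtain
\begin{subequations}\label{plant}
\begin{align}
&u_t+u_x=\theta y,\quad u(0,t)=U_1(t-\tau),\\
&\dot X=AX+By,\quad y(t)=u(\ell_1,t),\\
&Y_t+Y_x=cY+\cD Y+\Phi+V(x,t-D),\label{Yeq}
\end{align}
\end{subequations}
where $Y(0,t)=0$, $\Phi=fu+gy+h^{\rm T}X$, and
$$\cD\phi=d_1\phi(\ell_1)1_{I_1}+d_2\phi(L)1_{I_2}.$$
A solution must satisfy the equations in integrated form along every characteristic. The input histories are
\begin{align*}
r(s,t)&=U_1(t-\tau+s),&&s\in[0,\tau),\\
v(x,s,t)&=V(x,t-D+s),&&s\in[0,D).
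\end{align*}
Write $\Xi=(u,r,X)$ and $Z=(\Xi,Y,v)$. The state space $\cS$ consists of all bounded Borel states, with the maximum of the component norms. Every $L^\infty$ function has a Borel representative whose supremum norm equals its $L^\infty$ norm. Hence our upper bounds imply the corresponding bounds in the norm of \cite{ZQ}.

Actuation is called \emph{distributed} if $V$ is unrestricted. It is called \emph{segmented} if
\begin{equation}\label{seg}
V(\cdot,t)=\cB(V_1,\dots,V_N)(t):=\sum_{j=1}^NV_j(t)1_{J_j},
\end{equation}
where the heaters $J_j$ are disjoint intervals of positive length, each contained in one zone. Define
$$\Delta_i(s)=s-c_i-d_i\bigl(1-\e^{-(s-c_i)\ell_i}\bigr).$$
The following assumption is used only for segmented actuation.

\begin{assumption}\label{as}
Either each zone contains a heater, or some heater $J\subset I_1$ satisfies $\Delta_2(c_1+2\pi\ii k/|J|)\ne0$ for all integers $k\ne0$.
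\end{assumption}

\begin{remark}\label{r1}
If $\Delta_2(c_1+\ii\xi)=0$ with $\xi$ real, the imaginary part gives $|\xi|\le|d_2|\e^{(c_2-c_1)\ell_2}$. Since $\Delta_2$ is entire, there are finitely many such $\xi$. Thus the second alternative excludes only finitely many lengths in $(0,\ell_1]$, and it holds whenever $|J||d_2|\e^{(c_2-c_1)\ell_2}<2\pi$.

In general, the last heater cannot be removed. If $f=g=h=0$, $c_1=0$, and $d_1>a$, then $\Delta_1$ has a root $s>0$. With $V=0$, the function $\e^{st}(1-\e^{-sx})$ then solves \eqref{Yeq} on $I_1$ for every $U_1$.
\end{remark}

\section{Predictor Control Design}\label{s3}
\subsection{Predictor Transformations}
Let $\bar u(s,t)=u(\ell_1-s,t)$ for $s\in[0,\ell_1)$ and $\bar u(s,t)=r(s-\ell_1,t)$ for $s\in[\ell_1,H)$. The Volterra equation
\begin{equation}\label{w}
w(s,t)=\bar u(s,t)+\theta\int_{(s-\ell_1)^+}^sw(\sigma,t)\,d\sigma
\end{equation}
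defines a bounded isomorphism $(u,r)\mapsto w$. Integration along characteristics gives $w(s,t)=y(t+s)$ for $s\in[0,H)$, and
\begin{equation}\label{yH}
y(t+H)=U_1(t)+\theta\int_\tau^Hw(s,t)\,ds.
\end{equation}
So $y|_{[0,H)}$ is an arbitrary initial datum, and $y|_{[H,\infty)}$ is a free input equivalent to $U_1$. Also, $X(t+H)$ equals
$$Q(t)=\e^{AH}X(t)+\int_0^H\e^{A(H-s)}Bw(s,t)\,ds.$$
Let $S(t)$ be the solution operator of $Y_t+Y_x=cY+\cD Y$, $Y(0,t)=0$, which is constructed in Lemma~\ref{l1}. Set
$$\hat P(t)=S(D)Y(t)+\int_0^DS(D-s)v(\cdot,s,t)\,ds.$$

\subsection{Control Laws}
Fix $\nu\ge1$, and let $K$ place all eigenvalues of $A+BK$ at $-2\nu$. The boundary law is the usual predictor
\begin{equation}\label{U1}
U_1(t)=KQ(t)-\theta\int_\tau^Hw(s,t)\,ds.
\end{equation}
Under \eqref{U1}, $\Xi$ evolves autonomously. Hence
$$\cR\,\Xi(t)=\int_0^DS(D-s)\Phi(t+s)\,ds$$
defines a bounded time-invariant operator $\cR$. The in-domain law is
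\begin{equation}\label{U2}
V(t)=\cK P(t),\qquad P(t)=\hat P(t)+\cR\,\Xi(t).
\end{equation}
By variation of constants, $P(t)=Y(t+D)$. For distributed actuation we take
\begin{equation}\label{Kd}
\cK=-\lambda I,\quad\lambda=2\nu+\omega,\quad\omega=\max_i|c_i|+\max_i|d_i|.
\end{equation}
For segmented actuation we take the finite-rank gain
\begin{equation}\label{Ks}
\cK=\cB K_2\Pi,
\end{equation}
with the spectral projection $\Pi$ and the gain $K_2$ of Lemma~\ref{l2}.

\subsection{Main Results}
\begin{theorem}\label{t1}
Let $\tau,D>0$ be arbitrary and let the actuation be distributed. There is $C$ such that the following holds for all $\nu\ge1$.

(i) For every $Z_0\in\cS$, the system \eqref{plant} under \eqref{U1}--\eqref{Kd} has a unique solution, and
\begin{equation}\label{up}
\|Z(t)\|\le C\bigl(\nu^n\e^{\nu H}+\nu^{n+1}\e^{\nu D}\bigr)\e^{-\nu t}\|Z_0\|.
\end{equation}

(ii) If every $Z_0\in\cS$ admits some control for which $\|Z(t)\|\le\Gamma\e^{-\nu t}\|Z_0\|$ for all $t\ge0$, then
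$$\Gamma\ge C^{-1}\bigl(\nu^n\e^{\nu H}+\e^{\nu D}\bigr).$$
\end{theorem}

For $D<H$, which includes all delays allowed in \cite{ZQ}, both bounds have the order $\nu^n\e^{\nu H}$. Long delays create no conflict with causality. The material present at time $t$ may have left by time $t+D$, but the state of the material that replaces it is determined by $Z(t)$.

\begin{theorem}\label{t2}
Let $\tau,D>0$ and $\nu\ge1$ be arbitrary, and let the heaters satisfy Assumption~\ref{as}. For every $Z_0\in\cS$, the system \eqref{plant} under \eqref{U1}, \eqref{U2}, \eqref{Ks} has a unique solution, and
$$\|Z(t)\|\le C_\nu\e^{-\nu t}\|Z_0\|.$$
\end{theorem}

Next, keep the feedback operators unchanged, but let the plant receive
\begin{equation}\label{mis}
U_1(t-\tau-\delta_1(t)),\qquad V(x,t-D-\delta_2(x,t)),
\end{equation}
where $|\delta_i|\le\delta_0:=\frac12\min\{\tau,D\}$. The initial input histories are then prescribed on intervals longer by $\delta_0$. Let $R_0$ be the maximum of their norms and $\|Z_0\|$.

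\begin{theorem}\label{t3}
Take the controller of Theorem~\ref{t1} or~\ref{t2}, and let $0<\mu<\nu$. There are $\delta\in(0,\delta_0]$ and $C_\nu$ such that, for all Borel functions $\delta_1,\delta_2$ bounded by $\delta$, the closed loop with \eqref{mis} has a unique solution, and
$$\|Z(t)\|\le C_\nu\e^{-\mu t}R_0.$$
\end{theorem}

For the last result we identify functions that agree almost everywhere and use $L^\infty$ norms. Let $T^*$ be the infimum of the times $T$ such that every initial state can be driven to $Z(T)=0$ by bounded controls. In the segmented case, the initial history also has the form \eqref{seg}. Put
$$\rho=\int_0^{\ell_1}\e^{c_1(\ell_1-x)}f(x)\,dx,\qquad\gamma=g_1(0)+d_1\rho.$$

\begin{theorem}\label{t4}
Let $\tau,D>0$ be arbitrary.

(i) For distributed actuation, $T^*=\max\{D,H\}$.

(ii) Let the heaters in $I_1$ be $J_j=(x_{j-1},x_j]$, where $0=x_0<\dots<x_m=\ell_1$. Allow any finite family of heaters in $I_2$, possibly empty, such that Assumption~\ref{as} holds. Suppose that $g_1,h_1$ are absolutely continuous and $\rho\ne0$. Then
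\begin{equation}\label{Ts}
T^*=\max\Bigl\{\tau+L,\ \sup_{x\in I_1}\min\{t_{\rm h}(x),t_{\rm b}(x)\}\Bigr\}.
\end{equation}
Here $t_{\rm h}(x)=D+x-x_{j-1}$ on $J_j$, and
$$t_{\rm b}(x)=\begin{cases}H+x,&\gamma\ne0\text{ and }x>\ell_2,\\ \infty,&\text{otherwise.}\end{cases}$$

In both cases, for each $T>T^*$ there is a bounded linear sampled-data feedback, with sampling times $0,T,2T,\dots$, under which $Z(t)=0$ for $t\ge T$.
\end{theorem}

If $b\le a$ or $\gamma=0$, formula \eqref{Ts} becomes
\begin{equation}\label{simple}
T^*=\max\bigl\{\tau+L,\ D+\max_{j\le m}|J_j|\bigr\}.
\end{equation}
Formula \eqref{Ts} also shows that, when $D<\tau+L$, refining the partition does not bring $T^*$ close to its distributed value.

\section{The Predictor and Its Well-posedness Analysis}\label{s4}
\subsection{The Transport Semigroup}
Let $E(x)=\exp(-\int_0^xc)$. Define $(S_0(t)\phi)(x)=(E\phi)(x-t)/E(x)$ for $t<x$, and $(S_0(t)\phi)(x)=0$ otherwise.

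\begin{lemma}\label{l1}
The operator $S(t)$ is well defined and $\|S(t)\|\le\e^{\omega t}$. The difference $S_1=S-S_0$ satisfies
\begin{equation}\label{lip}
\|S_1(t+\eta)-S_1(t)\|\le C\eta\,\e^{\omega(t+\eta)},\qquad t,\eta\ge0.
\end{equation}
Moreover, $S$ extends to a $C_0$-semigroup on $L^2(0,L)$ with generator $\cA\phi=-\phi'+c\phi+\cD\phi$ on the domain $\{\phi\in H^1:\phi(0)=0\}$. The operator $S(L)$ is compact on $L^2$, and $\|S(L)\phi\|\le C\|\phi\|_2$.
\end{lemma}

\begin{proof}
The operator $\cD$ is bounded in the supremum norm. Hence successive approximations solve
$$Y(t)=S_0(t)\phi+\int_0^tS_0(t-s)[\cD Y(s)+\varphi(s)]\,ds$$
uniquely. They give $\|S(t)\|\le\e^{\omega t}$ and, by Fubini's theorem, the formula $Y(t)=S(t)\phi+\int_0^tS(t-s)\varphi(s)ds$.

Take $\varphi=0$, and write $y_1=Y(\ell_1,\cdot)$, $y_2=Y(L,\cdot)$. Then
\begin{equation}\label{S1}
(S_1(t)\phi)(x)=\sum_{i=1}^2\frac{d_i}{E(x)}\int_0^t(E1_{I_i})(x-t+s)\,y_i(s)\,ds.
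\end{equation}
The functions $E1_{I_i}$ have bounded variation, so \eqref{conv} gives \eqref{lip}.

At $x=\ell_1$ and $x=L$, \eqref{S1} gives a Volterra system for $(y_1,y_2)$. Its kernel is bounded, and its forcing has $L^2$ norm at most $C\|\phi\|_2$. So $\|y_i\|_{L^2(0,L)}\le C\|\phi\|_2$. By \eqref{S1} and the Cauchy--Schwarz inequality, $S_1(t)\phi$ has $C^{1/2}[0,L]$ norm at most $C\|\phi\|_2$ for $t\le L$. Thus $S(t)$ is $L^2$-bounded. Since $S_0(L)=0$, both claims on $S(L)$ follow.

Finally, $\int_0^t\|\cD S_0(s)\phi\|_2ds\le C\sqrt t\|\phi\|_2$ on the stated domain, and $C\sqrt t<1$ for small $t$. By the Miyadera--Voigt theorem \cite[Cor.~III.3.16]{EN}, this estimate implies that $\cA$ generates a $C_0$-semigroup. Its classical orbits solve the integral equation above, so it equals $S$ by density.
\end{proof}

\subsection{The Finite-Rank Gain}
The generator of an eventually compact semigroup has finitely many spectral values in each right half-plane. They are eigenvalues of finite algebraic multiplicity, and the growth of the remaining part is determined by the remaining spectrum \cite[Cor.~V.3.2]{EN}. Let $\Pi$ be the real spectral projection of $\cA$ for $\{\operatorname{Re}s\ge-2\nu\}$. It has finite rank, and
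\begin{equation}\label{tail}
\|S(t)(I-\Pi)\phi\|_2\le C_\nu\e^{-2\nu t}\|\phi\|_2.
\end{equation}
Let $\cA_\Pi$ be the restriction of $\cA$ to the range of $\Pi$.

\begin{lemma}\label{l2}
Under Assumption~\ref{as}, there is $K_2$ such that all eigenvalues of $\cA_{\rm c}=\cA_\Pi+\Pi\cB K_2$ have real part less than $-2\nu$.
\end{lemma}

\begin{proof}
It suffices to show that $(\cA_\Pi,\Pi\cB)$ is controllable. If not, the Hautus test gives $s\in\mathbb C$ and $0\ne\psi\in L^2$ such that $\int_{J_j}\psi=0$ for all $j$ and $\int\psi(\cA\phi-s\phi)=0$ on the domain of $\cA$. Test functions supported inside $I_i$ show that $\psi$ is a multiple of $\e^{(s-c_i)x}$ there. Integration by parts then gives
$$\psi(L)=d_2\int_{I_2}\psi,\qquad\psi(\ell_1^-)-\psi(\ell_1^+)=d_1\int_{I_1}\psi.$$
If $\psi$ vanished on $I_1$, the second identity would make it vanish on $I_2$ as well. So $\psi\ne0$ on $I_1$. For each heater $J\subset I_1$, the condition $\int_J\psi=0$ now forces $s=c_1+2\pi\ii k/|J|$ with an integer $k\ne0$.

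For real $\xi\ne0$ we have $\Delta_i(c_i+\ii\xi)\ne0$. Indeed, if its real part vanishes, then $d_i(1-\e^{-\ii\xi\ell_i})=0$, and the value is $\ii\xi$.

If $\psi=0$ on $I_2$, the second identity gives $\Delta_1(s)=0$, which we have just excluded. Hence $\psi\ne0$ on $I_2$, and the first identity gives $\Delta_2(s)=0$. This contradicts the second alternative of Assumption~\ref{as}. It also contradicts the first, because a heater in $I_2$ forces $s=c_2+\ii\xi$ with real $\xi\ne0$.
\end{proof}

\subsection{Well-posedness of the Closed Loop}
By \eqref{w} and Fubini's theorem, the law \eqref{U1} reads
\begin{equation}\label{U1q}
U_1(t)=K\e^{AH}X(t)+\int_0^Hq(s)\bar u(s,t)\,ds,
\end{equation}
where $q$ solves the Volterra equation
$$q(s)=K\e^{A(H-s)}B-\theta1_{[\tau,H)}(s)+\theta\int_s^{\min\{s+\ell_1,H\}}q.$$
In particular, $q$ has bounded variation.

Consider the closed loop with \eqref{mis}, which includes the nominal one. On each successive time interval of length $\delta_0$, the inputs that reach the plant are already known, so $u,X,Y$ are determined. Then \eqref{U1q} is a Volterra equation of the second kind for $U_1$. Once it is solved, \eqref{U2} is such an equation for $V$. Both kernels are bounded. Hence there is a unique global solution. On each bounded time interval it is bounded by a multiple of $R_0$, uniformly in $\delta_1,\delta_2$. The same argument allows a bounded disturbance to be added to $u(0,t)$.

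\begin{remark}
For continuous compatible data, the nominal solution lies in $C([0,\infty);\cS)$, as in \cite{ZQ}. By linearity and time invariance, it suffices to check this at $t=0$. The input $U_1(t)=KX(t+H)-\theta\int_{t+\tau}^{t+H}y$ is continuous, and hence so is $u$. By \eqref{conv}, $Y(\cdot,D)$ is continuous and vanishes at $x=0$, so $V(t)=\cK Y(t+D)\to V(0)$ uniformly. Each function in $Z(t)$ is therefore, up to $o(1)$, a shift of its uniformly continuous initial value.
\end{remark}

\section{Stability Analysis}\label{s5}
\subsection{The Delay-Free Subsystems}
By controllability, there is a row $\Lambda$ with $\Lambda A^kB=0$ for $k<n-1$ and $\Lambda A^{n-1}B=1$. Put $\zeta=\Lambda X$. Then $X\mapsto(\zeta,\dots,\zeta^{(n-1)})$ is an isomorphism, and
\begin{equation}\label{flat}
\zeta^{(n)}=\Lambda A^nX+y.
\end{equation}

\begin{lemma}\label{l3}
Under \eqref{U1}, $\|\Xi(t)\|\le C\nu^n\e^{-\nu(t-H)^+}\|\Xi(0)\|$.
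\end{lemma}

\begin{proof}
Before time $H$, both $y$ and $X$ are bounded by $C\|\Xi(0)\|$. For $t\ge H$, \eqref{yH} gives $y=KX$, so $(d/dt+2\nu)^n\zeta=0$. We use the scaling familiar from the peaking phenomenon \cite{SK}. The function $\sigma\mapsto\zeta(H+\sigma/\nu)$ is annihilated by $(d/d\sigma+2)^n$, and its Cauchy data are bounded by $C|X(H)|$. Thus $|\zeta^{(k)}(t)|\le C\nu^k\e^{-\nu(t-H)}|X(H)|$ for $k\le n$. This bounds $X$, and it bounds $y$ by \eqref{flat}. By \eqref{w}, $\|(u,r)(t)\|\le C\sup_{[t,t+H)}|y|$.
\end{proof}

\begin{lemma}\label{l4}
Let $0<\mu\le\nu$, and suppose that
\begin{equation}\label{Peq}
P(t)=S(t)P(0)+\int_0^tS(t-s)[\cK P(s)+\varphi(s)]\,ds.
\end{equation}
For the gain \eqref{Kd}, $\|P\|_{\mu,t}\le\|P(0)\|+\nu^{-1}\|\varphi\|_{\mu,t}$. For the gain \eqref{Ks}, $\|P\|_{\mu,t}\le C_\nu(\|P(0)\|+\|\varphi\|_{\mu,t})$.
\end{lemma}

\begin{proof}
For \eqref{Kd}, the closed-loop solution operator is $\e^{-\lambda t}S(t)$. Its norm is at most $\e^{-2\nu t}$, and the bound follows.

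For \eqref{Ks}, we have $(\Pi P)'=\cA_{\rm c}\Pi P+\Pi\varphi$. Lemma~\ref{l2} gives the required bound for $\Pi P$, and hence for $\cK P$. Then \eqref{tail} gives it for $\|P(t)\|_2$. To pass to the supremum norm, use \eqref{Peq} for $t\le L$. For $t>L$, use Lemma~\ref{l1} and
$$P(t)=S(L)P(t-L)+\int_{t-L}^tS(t-s)[\cK P+\varphi](s)\,ds.$$
\end{proof}

\subsection{Proofs of Theorems~\ref{t1} and~\ref{t2}}
Let $\|Z_0\|=1$. By Lemma~\ref{l3}, $\|\Phi(t)\|\le C\nu^n\e^{-\nu(t-H)^+}$. Hence $\|Y(t)\|\le C\nu^n$ for $t\le D$. The predictor $P(t)=Y(t+D)$ solves \eqref{Peq} with $\varphi(t)=\Phi(t+D)$. For the gain \eqref{Kd}, Lemma~\ref{l4} yields
$$\|Y(t)\|\le C\bigl(\nu^n\e^{\nu D}+\nu^{n-1}\e^{\nu H}\bigr)\e^{-\nu t},\qquad t\ge0.$$
If $t+s<D$, then $v(\cdot,s,t)$ is part of the initial history. Otherwise it equals $\cK Y(t+s)$. Since $\|\cK\|\le C\nu$, we obtain \eqref{up}. The same argument with the second bound of Lemma~\ref{l4} proves Theorem~\ref{t2}.

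For Theorem~\ref{t1}(ii), first take $v(\cdot,\cdot,0)=1$ and all other data zero. Then $\|Z(t)\|\ge1$ for $t<D$, so $\Gamma\ge\e^{\nu D}$.

Next take $X_0$ with $\Lambda\e^{AH}X_0=1$ and all other data zero. For every control, $y=0$ on $[0,H)$, so $\zeta(H)=1$. The assumed decay and \eqref{flat} give $|\zeta^{(k)}(t)|\le C\Gamma\e^{-\nu t}$ for $k\le n$. Therefore
$$1=\Bigl|\int_H^\infty\frac{(t-H)^{n-1}}{(n-1)!}\zeta^{(n)}(t)\,dt\Bigr|\le C\Gamma\nu^{-n}\e^{-\nu H}.$$
This proves (ii). The proof also applies to the essential supremum, because \eqref{w} gives $|y(t)|\le\|u(t)\|_{L^\infty}$ at Lebesgue points of $y$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t3}}
The constants in this proof do not depend on $\delta$, $\delta_1$, or $\delta_2$.

\emph{Step 1: the boundary loop.} The inflow is $u(0,t)=r(0,t)+\varepsilon_1(t)$, where
$$\varepsilon_1(t)=U_1(t-\tau-\delta_1(t))-U_1(t-\tau).$$
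Regard $\varepsilon_1$ as a disturbance of the nominal loop, and split it into its restrictions to the intervals $[k,k+1)$. By well-posedness and Lemma~\ref{l3}, the $k$th piece contributes at most $C_\nu\e^{-\nu(t-k)}\e^{-\mu k}\|\varepsilon_1\|_{\mu,t}$ to $\|\Xi(t)\|$ for $t\ge k$. Summing over $k$ gives
\begin{equation}\label{iss}
\|\Xi\|_{\mu,t}\le C_\nu(R_0+\|\varepsilon_1\|_{\mu,t}).
\end{equation}

For $0<\eta\le\delta_0$, the difference $\bar u(s,t+\eta)-\bar u(s+\eta,t)$ equals $\theta\int_t^{t+\eta}y$ if $s<\ell_1-\eta$, and vanishes if $\ell_1\le s<H-\eta$. The remaining values of $s$ have measure at most $2\eta$. As $q$ has bounded variation, \eqref{U1q} gives
$$|U_1(t+\eta)-U_1(t)|\le C_\nu\eta\sup_{[t,t+\eta]}\|\Xi\|,\qquad t\ge0.$$
We use this to bound $\varepsilon_1$ after time $\tau+\delta_0$, and the finite-time bound before it. The result is $\|\varepsilon_1\|_{\mu,t}\le C_\nu(R_0+\delta\|\Xi\|_{\mu,t})$. For small $\delta$, \eqref{iss} then gives $\|\Xi\|_{\mu,t}+\|\Phi\|_{\mu,t}\le C_\nu R_0$.

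\emph{Step 2: the in-domain loop.} Put $\varepsilon_2=\cE V$, where
$$(\cE V)(x,t)=V(x,t-D-\delta_2(x,t))-V(x,t-D).$$
Variation of constants in the definition of $\hat P$ gives
$$\hat P(t)=S(t)\hat P(0)+\int_0^tS(t-s)[V+S(D)(\Phi+\varepsilon_2)](s)\,ds.$$
So $\hat P$ solves \eqref{Peq} with $\varphi=\cK\cR\,\Xi+S(D)(\Phi+\varepsilon_2)$. By Step~1, Lemma~\ref{l4}, and linearity, $V=V^0+\cG\varepsilon_2$. Here $V^0$ includes the initial history and satisfies $\|V^0(t)\|\le C_\nu\e^{-\mu t}R_0$. The operator $\cG$ is the causal convolution with
$$G(t)=-\lambda\e^{-\lambda t}S(t+D)\quad\text{or}\quad G(t)=\cB K_2\e^{\cA_{\rm c}t}\Pi S(D),$$
for \eqref{Kd} and \eqref{Ks}, respectively. Its output is zero at negative times.

Write $G=G_0+G_1$, where $G_0(t)=-\lambda\e^{-\lambda t}S_0(t+D)$ in the first case and $G_0=0$ in the second. Let $\cG_0,\cG_1$ be the corresponding convolutions. Both kernels are bounded by $C_\nu\e^{-2\nu t}$. Moreover,
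$$\|G_1(t+\eta)-G_1(t)\|\le C_\nu\eta\,\e^{-2\nu t},\qquad0\le\eta\le\delta_0,$$
by \eqref{lip} in the first case and by finite dimensionality in the second. Hence, for every signal $\varepsilon$,
$$\|\cE\cG_0\varepsilon\|_{\mu,t}\le C_\nu\|\varepsilon\|_{\mu,t},\quad\|\cE\cG_1\varepsilon\|_{\mu,t}\le C_\nu\delta\|\varepsilon\|_{\mu,t}.$$

The operator $\cE\cG_0$ need not be small, but it is nilpotent. Indeed, $\cE$ does not mix different positions, and $\cG_0$ moves the spatial support downstream by at least $D$. So $(\cE\cG_0)^k=0$ when $kD\ge L$, and
$$\varepsilon_2=\sum_{0\le k<L/D}(\cE\cG_0)^k\bigl(\cE V^0+\cE\cG_1\varepsilon_2\bigr).$$
It follows that $\|\varepsilon_2\|_{\mu,t}\le C_\nu(R_0+\delta\|\varepsilon_2\|_{\mu,t})$. The left side is finite, so it is at most $C_\nu R_0$ for small $\delta$. Lemma~\ref{l4} now bounds $\hat P$ and $V$. Finally, $Y$ is bounded through
$$Y(t+D)=\hat P(t)+\int_0^DS(D-s)(\Phi+\varepsilon_2)(t+s)\,ds.$$
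This completes the proof.\hfill$\square$

\section{Minimal Settling Time}\label{s6}
We now prove Theorem~\ref{t4}. By \eqref{w} and Lemma~\ref{l1}, changing the data or the controls on null sets changes each $Z(t)$ only on a null set. We may therefore regard $\cS$ as a Banach space of $L^\infty$ classes.

Let $\cN_T$ be the subspace of states that can be driven to zero at time $T$. It increases with $T$. For the feedback statement, it suffices to find a null control on $[0,T)$ that is a bounded linear function of $Z_0$, and to apply it at each sampling time.

\subsection{Distributed Actuation}
The two initial states used for Theorem~\ref{t1}(ii) show that $T^*\ge\max\{D,H\}$. Let $T>\max\{D,H\}$. Choose $y$ on $[H,T)$ as the minimum-energy input that steers $X(H)$ to zero, and set $y=0$ afterwards. Then $\Xi(T)=0$.

Let $Y^0$ solve \eqref{Yeq} with the resulting $\Phi$ and with $V(t)=0$ for $t\ge0$. Put $\chi(t)=(T-t)/(T-D)$, and choose
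$$V(t-D)=\chi'(t)Y^0(t)+(\chi(t)-1)\Phi(t),\qquad D\le t<T,$$
and $V=0$ afterwards. Then $Y=\chi Y^0$ on $[D,T]$, so $Z(T)=0$. This proves (i).

\subsection{Segmented Actuation: The Terminal State}
Let $F'=c_1F+f$ on $I_1$ with $F(0)=0$, so that $F(\ell_1)=\rho$. Set $F=0$ on $I_2$ and $\tilde Y=Y-Fu$. In each zone,
\begin{align*}
\tilde Y_t+\tilde Y_x&=c\tilde Y+\Sigma,\\
\Sigma&=\cD Y+(g-\theta F)y+h^{\rm T}X+V(\cdot,t-D).
\end{align*}
The value entering $I_2$ is $Y(\ell_1,t)=\tilde y(t)+\rho y(t)$, where $\tilde y=\tilde Y(\ell_1,\cdot)$. For $T>L$, integration along characteristics gives
\begin{align}
E(x)\tilde Y(x,T)&=\Psi(x)+1_{I_2}(x)E(\ell_1)\rho\,y(T-x+\ell_1),\label{term}\\
\Psi(x)&=\int_{T-x}^T(E\Sigma)(x-T+t,t)\,dt.\notag
\end{align}

We call a function that depends linearly on the data and controls \emph{regular} if bounded sets of data and controls produce a bounded equicontinuous family. By \eqref{seg}, $E\Sigma$ is a finite sum of terms $k(x)\varphi(t)$, with fixed bounded profiles $k$ and bounded signals $\varphi$. So $\Psi$ is regular by \eqref{conv}. For the same reason, $\tilde y$ is regular when $\tilde Y(\cdot,0)=0$.

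Put $W_j(t)=V_j(t-D)-V_{j-1}(t-D)$ for $1\le j\le m$, with $V_0=0$. These signals are arbitrary data on $[0,D)$ and free inputs afterwards. On $I_1$ we have $V(x,t-D)=\sum_jW_j(t)1_{x>x_{j-1}}$.

Each profile $k$ on $I_1$ thus vanishes before some point $\xi$ and is absolutely continuous after it. For $x>\xi$, its contribution to $\Psi'(x)$ is $k(\xi^+)\varphi(T-x+\xi)$ plus a convolution with $k'\in L^1$. Recall that $E(0)=1$, $F(0)=0$, and that $X$ is Lipschitz. Hence $\Psi$ is Lipschitz on $I_1$, and almost everywhere there
\begin{align}
\Psi'(x)={}&\sum_{j:\,x_{j-1}<x}E(x_{j-1})W_j(T-x+x_{j-1})\notag\\
&+\gamma y(T-x)+d_1\tilde y(T-x)+\Upsilon(x),\label{der}
\end{align}
where $\Upsilon$ is regular. In what follows, $T_{\rm s}$ denotes the right side of \eqref{Ts}.

\subsection{Segmented Actuation: The Lower Bound}
Suppose that $T>L$ and $Z(T)=0$. Then $\tilde Y(\cdot,T)=0$. By \eqref{term}, $\Psi'=0$ on $I_1$, and $y$ agrees almost everywhere on $(T-\ell_2,T)$ with a continuous function.

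First let $T<\tau+L$. Since $\cN_T$ increases with $T$, we may assume $T>\max\{L,H\}$. Then $(T-\ell_2,H)$ is a nonempty interval on which $y$ is an arbitrary initial datum. A datum with a jump there is not in $\cN_T$.

Now let $\tau+L\le T<T_{\rm s}$. There is $x^*\in I_1$ with $t_{\rm h}(x^*)>T$ and $t_{\rm b}(x^*)>T$. Both functions are left-continuous, so we may take $x^*\ne\ell_2$ in the interior of some $J_j$. Let all data vanish except the history of $W_j$, and let that history have a jump at $T-x^*+x_{j-1}\in(0,D)$.

Suppose that $Z(T)=0$. Since $t_{\rm b}(x^*)>T$, either $\gamma=0$, or $x^*<\ell_2$, or $T-x^*<H$. In the last case $y=0$ near $T-x^*$. In all three cases, $\gamma y(T-x)$ has a continuous representative near $x^*$. So exactly one term of \eqref{der} jumps at $x^*$ and the others are continuous. This contradicts $\Psi'=0$. Hence $T^*\ge T_{\rm s}$.

\subsection{Segmented Actuation: The Upper Bound}
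\begin{lemma}\label{l5}
For each $T>T_{\rm s}$, some closed subspace of $\cS$ of finite codimension is driven to zero at time $T$ by a control that is a bounded linear function of $Z_0$.
\end{lemma}

\begin{proof}
Note that $T>D$, because $t_{\rm b}=\infty$ near $x=0$. Let $\Omega=\{x\in I_1:t_{\rm h}(x)\ge T\}$. On $\Omega$ we have $t_{\rm b}<T$, which means that $\gamma\ne0$ and $\ell_2<x<T-H$. Given $p=(p_1,p_2)\in L^\infty(0,\ell_1)\times L^\infty(0,\ell_2)$, set
\begin{align*}
y(T-x)&=p_2(x),&&0<x<\ell_2,\\
y(T-x)&=p_1(x)/\gamma,&&x\in\Omega,\\
W_j(T-x+x_{j-1})&=p_1(x)/E(x_{j-1}),&&x\in J_j\setminus\Omega.
\end{align*}
These formulas prescribe $y$ only in $(H,T)$ and $W_j$ only in $(D,T)$, where they are free. Set all other free values to zero, including the inputs of the heaters in $I_2$. Then $u,r,v$ vanish at time $T$. Since $\Psi(0)=0$, we have $Z(T)=0$ if and only if $X(T)=0$ and
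$$\Theta:=\Bigl(\Psi'|_{I_1},\ \frac{(E\tilde Y)(\ell_1+\cdot,T)}{E(\ell_1)\rho}\Bigr)=0.$$

By \eqref{term} and \eqref{der}, $\Theta=\mathcal OZ_0+\mathcal Fp$ with bounded operators $\mathcal O,\mathcal F$. When $Z_0=0$, the $j$th summand in \eqref{der} equals $p_11_{J_j\setminus\Omega}$. Extending $p_2$ by zero, we get
$$\mathcal Fp=(p_1+\gamma p_2|_{I_1},\ p_2)+\mathcal Cp,$$
where both components of $\mathcal Cp$ are regular. The first operator is invertible, and $\mathcal C$ is compact by the Arzel\`a--Ascoli theorem. So $\mathcal F$ is Fredholm. Its range is closed, has finite codimension, and admits a bounded right inverse $\mathcal F^\dagger$.

On $\mathcal O^{-1}(\operatorname{ran}\mathcal F)$, take $p=-\mathcal F^\dagger\mathcal OZ_0$. The requirement $X(T)=0$ adds $n$ continuous linear conditions on $Z_0$.
\end{proof}

We remove the finite-dimensional defect by a compactness-uniqueness argument in the spirit of \cite{DO,Oli}. Let $T_{\rm s}<T_0<T$. By Lemma~\ref{l5}, the increasing spaces $\cN_t$, $t\in[T_0,T]$, are closed and have finite codimension. Hence $\cN_{t_1}=\cN_{t_1+\sigma}=:\cN$ for some $t_1$ and $\sigma>0$ with $T_0\le t_1<t_1+\sigma\le T$.

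Let $\mathbb S$ be the evolution over time $\sigma$ with zero control. Let $\mathcal Q$ be the space of states reachable from zero in time $\sigma$. Then
$$\cN=\cN_{t_1+\sigma}=\mathbb S^{-1}(\cN_{t_1}+\mathcal Q)=\mathbb S^{-1}(\cN+\mathcal Q).$$
So $\mathbb S$ induces an injection of $\cS/\cN$ into $\cS/(\cN+\mathcal Q)$. Comparing dimensions shows that $\mathcal Q\subset\cN$ and that the induced map $M$ on $\cS/\cN$ is invertible. For every control, the classes modulo $\cN$ therefore satisfy $[Z(k\sigma)]=M^k[Z_0]$. If $[Z_0]\ne0$, then
$$\|Z(k\sigma)\|\ge\|M^{-1}\|^{-k}\,\|[Z_0]\|\qquad\text{for all }k,$$
which contradicts Theorem~\ref{t2} for large $\nu$. Thus $\cN_T=\cS$.

Finally, choose a null control for each vector in a basis of a complement of the subspace in Lemma~\ref{l5}. Extending linearly gives a bounded linear null control on $\cS$. This proves Theorem~\ref{t4}.\hfill$\square$

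\section{Examples}
We evaluate the results for the two linear plants in \cite[Sec.~VI]{ZQ}. In both, $f$ has no zero, the couplings are smooth, and $b<a$. So $\rho\ne0$, and \eqref{Ts} reduces to \eqref{simple}.

\subsection{Unstable Linear System}
Here $\ell_1=1.25$, $\ell_2=2.5$, $c_1=-0.5$, $c_2=0.5$, and $d_2=1.5$. The earlier theorem requires $D<1.25$.

The equation $\Delta_2(c_1+\ii\xi)=0$ reads $2.5-\ii\xi=1.5\e^{2.5}\e^{-2.5\ii\xi}$. Its modulus forces $|\xi|\approx18.102$, and then $\cos(2.5\xi)\approx0.294$. Its real part requires $\cos(2.5\xi)\approx0.137$. So there is no solution, and any single upstream heater achieves every rate for all delays.

The minimal settling time is $\max\{D,\tau+1.25\}$ with distributed actuation. With $m$ equal upstream segments it is $\max\{\tau+3.75,\,D+1.25/m\}$.

\subsection{Linearized Screw Extruder}
Here $\ell_1\approx3.42$, $L\approx9.92$, and $d_2=0$, so any upstream heater satisfies Assumption~\ref{as}. For $(\tau,D)=(1,2)$, the minimal settling time is about $4.42$ with distributed actuation. It is about $10.92$ for every partition of the upstream zone.

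\section{Conclusion}
The two-zone system of \cite{ZQ} can be stabilized at any rate for any pair of delays, with a positive margin for delay errors. One scalar upstream heater of nonexceptional length can replace the distributed actuator. The delays and the heater layout instead limit the transient, as Theorems~\ref{t1} and~\ref{t4} quantify. We have not determined the segmented settling time when $\rho=0$ or when the heaters leave gaps in the upstream zone. Output feedback and the nonlinear extruder are also left open.

\begin{thebibliography}{99}
\bibitem{ZQ} S. Zhong and J. Qi, ``Stabilization of unidirectional first-order PDE-ODE coupled systems with boundary and distributed input delays,'' arXiv:2610.12226, 2026.
\bibitem{MO} A. Manitius and A. Olbrot, ``Finite spectrum assignment problem for systems with delays,'' \emph{IEEE Trans. Autom. Control}, vol.~24, 1979.
\bibitem{Art} Z. Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, 1982.
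\bibitem{KS} M. Krstic and A. Smyshlyaev, ``Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays,'' \emph{Syst. Control Lett.}, vol.~57, 2008.
\bibitem{Feng} H. Feng, ``Delay compensation for regular linear systems,'' arXiv:2009.02046, 2020.
\bibitem{QMK} J. Qi, S. Mo, and M. Krstic, ``Delay-compensated distributed PDE control of traffic with connected/automated vehicles,'' arXiv:2107.08651, 2021.
\bibitem{ZQ2} S. Zhong and J. Qi, ``Stabilization of first-order partial integro-differential equations with concurrent input and state delays,'' arXiv:2608.02851, 2026.
\bibitem{CXL} Y. Cao, X. Xu, and L. Liu, ``Backstepping-forwarding design for hyperbolic PIDE-ODE systems with distributed interconnection and an arbitrarily large input delay,'' arXiv:2611.15123, 2026.
\bibitem{Tri} R. Triggiani, ``On the stabilizability problem in Banach space,'' \emph{J. Math. Anal. Appl.}, vol.~52, 1975.
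\bibitem{PT} C. Prieur and E. Tr\'elat, ``Feedback stabilization of a 1-D linear reaction-diffusion equation with delay boundary control,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.
\bibitem{BAB} A. Braun, J. Auriol, and L. Brivadis, ``Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization,'' arXiv:2607.21060, 2026.
\bibitem{KK} I. Karafyllis and M. Krstic, ``Delay-robustness of linear predictor feedback without restriction on delay rate,'' arXiv:1207.4552, 2012.
\bibitem{LPS} H. Lhachemi, C. Prieur, and R. Shorten, ``Robustness of constant-delay predictor feedback for in-domain stabilization of reaction-diffusion PDEs with time- and spatially-varying input delays,'' arXiv:2002.09200, 2020.
\bibitem{HO} L. Hu and G. Olive, ``The minimal control time for the exact controllability by internal controls of 1D linear hyperbolic balance laws,'' arXiv:2403.20113, 2024.
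\bibitem{Oli} G. Olive, ``Compactness-uniqueness method for null controllability,'' arXiv:2611.14790, 2026.
\bibitem{DO} M. Duprez and G. Olive, ``Compact perturbations of controlled systems,'' arXiv:1701.06519, 2017.
\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{SK} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
\end{thebibliography}
\end{document}
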